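\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,latexsym}

\newtheorem{thm}{\bf Theorem}[section]
\newtheorem{lem}[thm]{\bf Lemma}
\newtheorem{prop}[thm]{\bf Proposition}
\newtheorem{cor}[thm]{\bf Corollary}
\newtheorem{expl}[thm]{\bf Example}
\newtheorem{remark}[thm]{\bf Remark}

\newcommand{\eop}{\hspace*{\fill}$\Box$\par\medskip}
\newcommand{\del}{\boldsymbol{\delta}^1_2}
\newcommand{\bS}{\boldsymbol{\Sigma}}
\newcommand{\bP}{\boldsymbol{\Pi}}
\newcommand{\inp}{\mathit{in}}
\newcommand{\out}{\mathit{out}}

\begin{document}

\title{\bf Lower bounds on the length of\\ stratified complete lattices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\'Esik represented the stratified complete lattices called models as limits of
well-ordered inverse systems, and used this to solve fixed point equations for
weakly monotone functions. We ask how long the system has to be. The rank of a
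function on a power set $2^Z$ is the least number of strata of a model on $2^Z$
over which it is weakly monotone, when there is such a model. Strong models and
dual models give the strong rank and the dual rank.

For $|Z|=n$, strong ranks are at most $n$, while the largest rank is
$\Theta(2^n)$. For the two-valued consequence operators of countable logic
programs, the supremum of the ranks is $\omega_1$, but the supremum of the dual
ranks is the projective ordinal $\del$. In particular, some finite program with
function symbols has dual rank greater than $\omega_1$. Whether the dual ranks of
countable programs are bounded below $\omega_2$ is independent of ZFC, if ZFC is
consistent. We also show that, contrary to a remark in \'Esik's paper, the
pre-fixed points of a weakly monotone function over a model need not be closed
under lexicographic infima.
\end{abstract}

\section{Introduction}

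Negation makes the consequence operator of a logic program non-monotone. One
remedy is to divide the interpretations into strata and to solve the fixed point
equation one stratum at a time. Starting from the infinite-valued semantics of
Rondogiannis and Wadge \cite{RW}, \'Esik and Rondogiannis \cite{ERfp,ERwollic}
turned this idea into an axiomatic theory. Its structures are complete lattices
with preorderings $\sqsubseteq_\alpha$, $\alpha<\kappa$. Its Fixed Point Theorem
gives a lexicographically least fixed point to every \emph{weakly monotone}
function, that is, to every function preserving all of these preorderings.

\'Esik \cite{Esik} proved that the \emph{models} of six of the axioms are the
limits of inverse systems of complete lattices with locally completely additive
projections. Completely additive projections give the \emph{strong models}, and
reversing all orderings gives the \emph{dual models}. A four-element example in
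\cite{Esik} shows that these classes differ, but not by how much.

Two improvements of this representation suggest themselves. Given a lattice and a
function to which the theory applies, one would like to make the inverse system
short, or to make its projections completely additive, while keeping the function
weakly monotone. The semantics of countable programs in \cite{RW} takes $\kappa$
to be $\Omega=\omega_1$, and one may expect this choice to suffice whenever there
are only countably many atoms.

We determine how far such improvements are possible on power sets. The
\emph{rank} of $f:2^Z\to 2^Z$ is the least number of strata of a model on
$(2^Z,\subseteq)$ over which $f$ is weakly monotone. The \emph{strong rank} and the
\emph{dual rank} are defined in the same way. Each may be undefined, and our
bounds concern the functions for which it is defined. We prove the following.
\begin{itemize}
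\item For $|Z|=n\geq 5$, the largest rank lies between $2^{n-3}-n+3$ and $2^n-1$,
whereas strong ranks are at most $n$ (Theorem~\ref{thm-finite},
Proposition~\ref{prop-strong}).
\item For countably infinite $Z$, the suprema are as in the table, and none is
attained (Theorem~\ref{thm-main}). Here $T_P$ is the two-valued consequence
operator of a program $P$.
\begin{center}
\begin{tabular}{l|ccc}
 & strong rank & rank & dual rank\\ \hline
operators $T_P$ & $\Omega$ & $\Omega$ & $\del$\\
Borel functions & $\Omega$ & $\del$ & $\del$\\
all functions & $\Omega$ & $(2^{\aleph_0})^+$ & $(2^{\aleph_0})^+$
\end{tabular}
\end{center}
\item Some finite first-order program has dual rank greater than $\Omega$. For such
programs, having a dual rank is $\Pi^1_2$-complete, while having a rank is
$\Pi^1_1$ (Corollaries~\ref{cor-omega} and~\ref{cor-complete}).
\item Every poset with distinct least and greatest elements occurs as the
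lexicographically ordered set of pre-fixed points of a weakly monotone function
over a model with two strata (Theorem~\ref{thm-pre}).
\end{itemize}
The last result refutes the remark following Theorem~8.15 of \cite{Esik}. It is
also a reason to study dual ranks. The Herbrand models of $P$ are the pre-fixed
points of $T_P$, and their closure under lexicographic infima is guaranteed by dual
models but not by models.

The closest earlier work that we know of concerns local stratification
\cite{Prz}, which gives a strong model on $2^Z$. Cholak and Blair \cite{CB} proved
that local stratifiability is $\Pi^1_1$-complete, and Blair, Marek and Schlipf
\cite{BMS} proved that finite locally stratified programs define exactly the
hyperarithmetic sets. Stratified operators on product lattices are studied in
\cite{VGD}, and level mappings for more liberal notions of stratification in
\cite{HW}. In all of these, levels belong to atoms or to factors, so a countable
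program uses countably many. In a model, the stratum of an atom may vary with the
interpretation, and our lower bounds exploit this. We know of no earlier bounds
on ranks or dual ranks.

Section~\ref{sec-models} defines ranks and deals with strong models.
Section~\ref{sec-automata} describes a construction of functions from automata,
which yields the lower bounds of Section~\ref{sec-lower}. The matching upper bounds
are in Section~\ref{sec-upper}. Section~\ref{sec-pre} treats pre-fixed points, and
Section~\ref{sec-concl} comments on the scope of the results.

\section{Models and ranks}
\label{sec-models}

In this section, we recall the three kinds of models and restate weak monotonicity
in terms of equivalence relations.

Let $(L,\leq)$ be a complete lattice and $\kappa$ a limit ordinal, which we allow to
vary. A \emph{model} on $L$ is a family of maps $x\mapsto x|_\alpha$ from $L$ to
$L$, $\alpha<\kappa$, with the following properties.
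\begin{itemize}
\item B1. $(x|_\alpha)|_\beta=x|_\beta$ whenever $\beta\leq\alpha$.
\item B2. Each map $|_\alpha$ is monotone.
\item B3. $x=\bigvee_{\alpha<\kappa}x|_\alpha$.
\item B4. If $x_i|_\alpha=y$ for all $i$ in a nonempty set, then
$(\bigvee_i x_i)|_\alpha=y$.
\end{itemize}
Write $x=_\alpha y$ if $x|_\alpha=y|_\alpha$, and $x=_{<\alpha}y$ if $x=_\beta y$
for all $\beta<\alpha$. Let $x\sqsubseteq_\alpha y$ mean that $x=_{<\alpha}y$ and
$x|_\alpha\leq y|_\alpha$. By \cite[Theorem~6.1]{Esik}, this definition is
equivalent to the one by the axioms A1--A6 of that paper. A model is \emph{strong}
if each $|_\alpha$ preserves all suprema \cite[Corollary~6.2]{Esik}. A \emph{dual
model} on $L$ is a model on the opposite lattice, with its preorderings reversed.

For $x\neq y$, let $d(x,y)$ be the least $\alpha$ with $x\neq_\alpha y$, and put
$d(x,x)=\infty$, which exceeds all ordinals. The lexicographic order is given by
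$x\sqsubseteq y$ iff $x=y$ or $x\sqsubseteq_{d(x,y)}y$. We call the ordinal values
of $d$ the \emph{proper strata}, and their order type the \emph{length} of the
model. The inverse system of \cite{Esik} consists of the lattices
$L|_\alpha=\{x|_\alpha:x\in L\}$. Thus $\alpha$ is proper iff some element of
$L|_\alpha$ is not determined by its projections to the earlier lattices.

The \emph{rank} of $f:L\to L$ is the least length of a model on $L$ over which $f$
is weakly monotone, if there is one. The \emph{strong rank} and the \emph{dual
rank} use strong models and dual models instead.

Call an equivalence relation $\theta$ on $L$ \emph{admissible} if its classes are
closed intervals and $x\,\theta\,y$ implies $(x\wedge z)\,\theta\,(y\wedge z)$.
We denote the identity relation by $\Delta$.

\begin{lem}
\label{lem-adm}
The sequences $(=_\alpha)_{\alpha<\kappa}$ arising from models are exactly the
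decreasing sequences of admissible equivalences with intersection $\Delta$. A
function $f$ is weakly monotone over a model iff for all $\alpha,x,y$:
\begin{itemize}
\item W1. If $x=_\alpha y$, then $f(x)=_\alpha f(y)$.
\item W2. If $x\leq y$ and $x=_{<\alpha}y$, then $f(x)=_\alpha f(x)\wedge f(y)$.
\end{itemize}
\end{lem}

{\sl Proof.} In a model, $|_\alpha$ is monotone, idempotent and below the identity.
So the class of $x$ is convex with least element $x|_\alpha$, and it has a greatest
element by B4. From $(x\wedge z)|_\alpha\leq x|_\alpha\wedge z\leq x\wedge z$ we get
$(x\wedge z)|_\alpha=(x|_\alpha\wedge z)|_\alpha$. Hence $=_\alpha$ is admissible.
The sequence decreases by B1 and has intersection $\Delta$ by B3.

Given such a sequence $(\theta_\alpha)$, let $x|_\alpha$ be the least element of
the $\theta_\alpha$-class of $x$. Then B1 and B4 are immediate. If $x\leq y$, then
$x\,\theta_\alpha\,(x\wedge y|_\alpha)$, which gives B2. The supremum in B3 lies
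between $x|_\alpha$ and $x$ for every $\alpha$, so it equals $x$.

For the second claim, note that $x\sqsubseteq_\alpha y$ iff $x=_{<\alpha}y$ and
$x=_\alpha x\wedge y$. This shows that W1 and W2 are necessary. If they hold and
$x\sqsubseteq_\alpha y$, then
$f(x)=_\alpha f(x\wedge y)\sqsubseteq_\alpha f(y)$. \eop

By the lemma, improper strata can be deleted and copies of $\Delta$ appended
without changing the weakly monotone functions. So a limit ordinal $\kappa$ can
serve for $f$ iff it is at least the rank of $f$.

\begin{cor}
\label{cor-d}
Let $f$ be weakly monotone over a model. Then:
\begin{itemize}
\item[(a)] $d(x\wedge z,y\wedge z)\geq d(x,y)$;
\item[(b)] $d(x,\bigvee_i y_i)\geq\min_i d(x,y_i)$ for every nonempty family;
\item[(c)] $d(f(x),f(y))\geq d(x,y)$;
\item[(d)] if $x<y$ and $f(y)<f(x)$, then $d(f(x),f(y))>d(x,y)$.
\end{itemize}
\end{cor}

{\sl Proof.} Admissibility gives (a) and (b), and W1 gives (c). For (d), use W2 with
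$\alpha=d(x,y)$. \eop

From now on, $L$ is a power set $2^Z$, $Z\neq\emptyset$, ordered by inclusion. The
\emph{conjugate} of $f$ is $f^c(x)=Z\setminus f(Z\setminus x)$. Complementation
exchanges models and dual models, so the dual rank of $f$ is the rank of $f^c$.

A \emph{program} over an at most countable set $Z$ is a set $P$ of rules
$z\leftarrow l_1\wedge\cdots\wedge l_k$, where $k\geq 0$ and the $l_i$ are literals.
The set $T_P(x)$ consists of the heads of the rules whose bodies are true in $x$.
In the product topology, $f$ has the form $T_P$ iff every set $\{x:z\in f(x)\}$ is
open. A first-order program stands for the set of its ground instances. By the
ranks of $P$ we mean those of $T_P$.

\begin{prop}
\label{prop-strong}
A strong model on $2^Z$ has at most $|Z|$ proper strata.
\end{prop}

{\sl Proof.} Since $|_\alpha$ preserves unions, $x|_\alpha$ is the set of all
$z\in x$ with $d(\emptyset,\{z\})\leq\alpha$. So every proper stratum has the form
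$d(\emptyset,\{z\})$. \eop

\begin{expl}
\label{expl-count}
{\rm Let $\omega\leq\rho<\Omega$. Take atoms $z_\beta$ for $\beta<\rho$, and a set $C$
of atoms $c_{\gamma\beta}$ for $\gamma<\beta<\rho$. Let $P$ consist of the facts
$c_{\gamma\beta}$ and the rules
$z_\beta\leftarrow c_{\gamma\beta}\wedge\neg z_\gamma$. In the strong model
$x|_\alpha=x\cap(C\cup\{z_\beta:\beta<\alpha\})$, $\alpha<\Omega$, the relation
$x=_{<\alpha}y$ implies $T_P(x)=_\alpha T_P(y)$. So $P$ has a strong rank.

Now consider any model over which $T_P$ is weakly monotone. For
$c=c_{\gamma\beta}$, the operator maps $\{c\}$ to $C\cup\{z_\beta\}$ and
$\{c,z_\gamma\}$ to $C$. By Corollary~\ref{cor-d}(d) and (a),
$$d(C,C\cup\{z_\beta\})>d(\{c\},\{c,z_\gamma\})\geq d(C,C\cup\{z_\gamma\}).$$
Hence the rank and the strong rank of $P$ are at least $\rho$.}
\end{expl}

\section{Gate automata}
\label{sec-automata}

In this section, we construct functions whose models are governed by a system of
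inequalities between ordinals.

A \emph{gate} over a set $U$ is a function $2^U\to 2^U$ of one of two kinds. A
\emph{positive} gate is a monotone function mapping $\emptyset$ to $\emptyset$. An
example is the \emph{zero} gate, with constant value $\emptyset$. A \emph{negative}
gate is a function $\nu_{s,t}$, where $s,t\in U$, given by $\nu_{s,t}(u)=\{t\}$ if
$s\notin u$ and $\nu_{s,t}(u)=\emptyset$ otherwise.

A \emph{gate automaton} $A$ consists of disjoint sets $X,Y,U$, a monotone function
$g:2^X\times 2^Y\to 2^X$, and a gate $\varphi_{x,y}$ over $U$ for each \emph{state}
$x\subseteq X$ and \emph{input} $y\subseteq Y$. We write the subsets of
$Z=X\cup Y\cup U$ as triples and define
$$f_A(x,y,u)=(g(x,y),\,Y,\,\varphi_{x,y}(u)).$$

Suppose that $\ell$ assigns an ordinal $\ell(x,s)$ to each state $x$ and each
$s\in U$. For $u\subseteq U$ put $\ell(x,u)=\min_{s\in u}\ell(x,s)$, with
$\ell(x,\emptyset)=\infty$. We call $\ell$ a \emph{level mapping} of $A$ if the
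following hold.
\begin{itemize}
\item L1. If $x\subseteq x'$, then $\ell(x,s)\geq\ell(x',s)$.
\item L2. If $\varphi_{x,y}$ is positive, then
$\ell(g(x,y),\varphi_{x,y}(u))\geq\ell(x,u)$ for all $u$.
\item L3. If $\varphi_{x,y}=\nu_{s,t}$, then $\ell(g(x,y),t)>\ell(x,s)$.
\end{itemize}
Zero gates impose no condition.

\begin{lem}
\label{lem-nec}
If $f_A$ is weakly monotone over a model, then $A$ has a level mapping whose values
are proper strata of that model.
\end{lem}

{\sl Proof.} Put $\ell(x,s)=d((x,Y,\emptyset),(x,Y,\{s\}))$. We use the four parts
of Corollary~\ref{cor-d}. Part (a) gives L1, and parts (a) and (b) give
$$d((x,y,\emptyset),(x,y,u))\geq d((x,Y,\emptyset),(x,Y,u))=\ell(x,u).$$
Let $x'=g(x,y)$. If $\varphi_{x,y}$ is positive, then $f_A$ maps the two triples on
the left to $(x',Y,\emptyset)$ and $(x',Y,\varphi_{x,y}(u))$, so (c) gives L2. If
$\varphi_{x,y}=\nu_{s,t}$ and $u=\{s\}$, then it maps them to $(x',Y,\{t\})$ and
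$(x',Y,\emptyset)$, so (d) gives L3. \eop

\begin{lem}
\label{lem-suf}
If $A$ has a level mapping, then $f_A$ has a rank.
\end{lem}

{\sl Proof.} Replacing $\ell$ by $1+\ell$, we may assume that its values are
nonzero. Take a limit ordinal $\kappa$ above all values $\ell(x,s)$, and define
$$(x,y,u)|_\alpha=\begin{cases}(x,y,u)&\text{if }\ell(x,u)\leq\alpha,\\
(x,y,\emptyset)&\text{otherwise.}\end{cases}$$
Conditions B1 and B3 are immediate. Condition B2 holds because $\ell(x,u)$ is
antitone in both arguments. A class of $=_\alpha$ is either a singleton or the
interval from $(x,y,\emptyset)$ to $(x,y,\{s:\ell(x,s)>\alpha\})$, so B4 holds.

For $\alpha=0$, W2 holds because $f_A(x,y,u)|_0=(g(x,y),Y,\emptyset)$ is a monotone
function of $(x,y,u)$. Every other nontrivial instance of W1 or W2 concerns distinct
triples $p=(x,y,u)$ and $p'=(x,y,u')$. Both $\ell(x,u)$ and $\ell(x,u')$ are greater
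than $\alpha$ in the case of W1, and at least $\alpha$ in the case of W2.

Suppose that $\varphi_{x,y}$ is positive. Then W1 follows from L2, and W2 holds
because $p\subseteq p'$ implies $f_A(p)\subseteq f_A(p')$. Suppose that
$\varphi_{x,y}=\nu_{s,t}$ and $f_A(p)\neq f_A(p')$. Then $s\in u\cup u'$, so L3 gives
$\ell(g(x,y),t)>\ell(x,s)\geq\alpha$. Thus $f_A(p)=_\alpha f_A(p')$, which proves both
W1 and W2. \eop

\begin{remark}
\label{rem-ext}
{\rm Suppose that $\ell$ is given on an antichain $\mathcal C$ of states, with values
below $\eta$. Put $\ell(x,s)=\eta$ if $x$ is properly contained in a member of
$\mathcal C$, and $\ell(x,s)=0$ for the remaining $x\notin\mathcal C$. This
extension satisfies L1. So if all gates at states outside $\mathcal C$ are zero, it
suffices to check L2 and L3 at the states in $\mathcal C$.

We use this with $X=I\times\{0,1\}$ for a set $I$. The \emph{code} of $q\subseteq I$
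is $\hat q=(q\times\{1\})\cup((I\setminus q)\times\{0\})$. The codes form an
antichain, and $q\mapsto\hat q$ is continuous.}
\end{remark}

\section{Lower bounds}
\label{sec-lower}

In this section, we apply the construction to finite sets, to arbitrary functions on
infinite sets, and to programs. Gates that are not mentioned are zero.

For finite $X$, an antichain contains only an $O(|X|^{-1/2})$ fraction of the states.
To use all states, we need a lemma proved by the cycle joining method known from
de Bruijn sequences; see \cite{RSW} for closely related cycles.

\begin{lem}
\label{lem-cycle}
Let $m\geq2$, $\sigma=(1\,2\,\cdots\,m)$ and $\tau=(1\,2)$. For each $k\leq m$ there
is a permutation $S$ of the $k$-element subsets of $\{1,\ldots,m\}$ that has a single
cycle and satisfies $S(x)\in\{\sigma x,\tau\sigma x\}$ for all $x$.
\end{lem}

{\sl Proof.} Consider the permutations with $S(x)\in\{\sigma x,\tau\sigma x\}$ whose
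cycles are unions of $\sigma$-orbits. One of them is $\sigma$. Choose one with the
fewest cycles. If $a$ and $\tau a$ lay on different cycles, then following $S$ by the
transposition of $a$ and $\tau a$ would merge these cycles and preserve both
conditions. So each cycle is closed under $\sigma$ and $\tau$. These generate the
symmetric group, so there is only one cycle. \eop

\begin{thm}
\label{thm-finite}
Let $|Z|=n\geq5$. The largest rank of a function on $2^Z$ is at least $2^{n-3}-n+3$
and at most $2^n-1$.
\end{thm}

{\sl Proof.} Each proper stratum increases the number of classes, which gives the
upper bound.

Let $m=n-3$, $X=\{1,\ldots,m\}$, $Y=\{\sigma,\tau\sigma\}$ and $U=\{s\}$, and put
$g(x,y)=\bigcup_{\pi\in y}\pi x$. List all states as $x_1,\ldots,x_{2^m}$ in order of
decreasing size. Within each size, follow the cycle of Lemma~\ref{lem-cycle}, starting
with a subset of the last state listed so far. Whenever $|x_{j+1}|=|x_j|$, choose
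$\pi\in Y$ with $x_{j+1}=\pi x_j$ and let $\varphi_{x_j,\{\pi\}}=\nu_{s,s}$.

Then $\ell(x_j,s)=j$ is a level mapping, so $f_A$ has a rank by Lemma~\ref{lem-suf}.
An arbitrary level mapping satisfies $\ell(x_{j+1},s)\geq\ell(x_j,s)$ at the $m$ steps
where the size drops, by L1. It satisfies $\ell(x_{j+1},s)>\ell(x_j,s)$ at all other
steps, by L3. Hence it has at least $2^m-m$ values, and Lemma~\ref{lem-nec} applies.
\eop

\begin{thm}
\label{thm-all}
For infinite $Z$, the ranks of the functions on $2^Z$ form an unbounded subset of
$(2^{|Z|})^+$.
\end{thm}

{\sl Proof.} The function $d$ has at most $2^{|Z|}$ values, so every rank is below
$(2^{|Z|})^+$. Let $\rho<(2^{|Z|})^+$. Take $X=I\times\{0,1\}$ with $|I|=|Z|$, and
distinct codes $c_\beta$, $\beta<\rho$. Let $Y$ be a copy of $X$, and put $U=\{s\}$,
$g(x,y)=y$ and $\varphi_{c_\gamma,c_\beta}=\nu_{s,s}$ for $\gamma<\beta$. By
Remark~\ref{rem-ext}, $\ell(c_\beta,s)=\beta$ extends to a level mapping. By L3, every
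level mapping is strictly increasing along the $c_\beta$. So $f_A$ has rank at least
$\rho$. \eop

Programs require more care, since their operators can only test very simple
conditions. We use standard notions of descriptive set theory \cite{Kechris,Mosch}.
Boldface classes allow real parameters and lightface classes do not. For a
well-founded relation $\prec$, let $\|b\|=\sup\{\|a\|+1:a\prec b\}$. The \emph{height}
of $\prec$ is $\sup_b(\|b\|+1)$.

We write $\del$ for the supremum of the heights of the well-founded $\bS^1_2$ relations
on $2^\omega$. (This ordinal is often introduced through prewellorderings, but only the
present description is needed.) The supremum is not attained, since one can add a new
top element to a relation. The theorems of Shoenfield and of Kunen and Martin give
$\del\leq\omega_2$; see \cite[Section~2G]{Mosch}.

Let $Q=2^\omega\times2^\omega\times2^\omega\times2^{\omega\times\omega}$. For each
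$\bS^1_2$ relation $\prec$ on $2^\omega$ there is a closed set $K\subseteq Q$ with
\begin{equation}
\label{eq-nf}
a\prec b\iff\exists w\,\exists R\ \big((a,b,w,R)\in K\text{ and $R$ is well-founded}\big).
\end{equation}
Indeed, by the tree normal form of $\bP^1_1$ sets, $a\prec b$ holds iff for some $w$ a
tree on $\omega$ depending continuously on $(a,b,w)$ has no infinite branch. View this
tree as a relation on $\omega$ and let $K$ be the graph of the dependence.

In the next proof, negative gates follow the relation $\prec$, and positive gates test
the well-foundedness of $R$.

\begin{thm}
\label{thm-lower}
For each $\bS^1_2$ relation $\prec$ on $2^\omega$ there is a program $P$ over a countably
infinite set such that $P$ has a dual rank iff $\prec$ is well-founded. In that case, the
dual rank of $P$ is at least the height of $\prec$.
\end{thm}

{\sl Proof.} Take $K$ as in (\ref{eq-nf}), and identify $Q$ with $2^I$ for a countable set
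$I$. Let $X=I\times\{0,1\}$, and let $Y$ be a copy of $X$ with one further element. We
write inputs as pairs $(y,e)$ with $y\subseteq X$ and $e\in\{0,1\}$. Put $g(x,(y,e))=y$ and
$U=\omega\cup\{\inp,\out\}$.

For $R\subseteq\omega\times\omega$, define a positive gate $\psi_R$ as follows. Its value
never contains $\inp$, and for $j\in\omega$,
\begin{align*}
j\in\psi_R(u)&\iff\inp\in u\text{ and }\{i:i\,R\,j\}\subseteq u,\\
\out\in\psi_R(u)&\iff\inp\in u\text{ and }\omega\subseteq u.
\end{align*}
For each $q=(a,b,w,R)\in K$, the automaton $A$ has these gates at the state $\hat q$:
\begin{itemize}
\item $\psi_R$ on the input $(\hat q,0)$;
\item $\nu_{\out,\inp}$ on each input $(\hat r,1)$ such that $r\in Q$ has first component $b$.
\end{itemize}

{\em Claim 1.} For each $z\in Z$, the set $\{p:z\in f_A(p)\}$ is closed.

This is clear for $z\in X\cup Y$. Let $p=(x,(y,e),u)$. For $z\in\omega\cup\{\out\}$, the
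condition says that $x$ codes some $(a,b,w,R)\in K$, that $y=x$ and $e=0$, and that
$z\in\psi_R(u)$. For $z=\inp$, it says that $x$ codes some $(a,b,w,R)\in K$, that $y$ codes a
point with first component $b$, and that $e=1$ and $\out\notin u$. All these conditions are
closed.

By Claim 1, $f_A^c=T_P$ for a program $P$. The dual rank of $P$ is the rank of $f_A$.

{\em Claim 2.} If $\prec$ is well-founded, then $A$ has a level mapping.

For $q=(a,b,w,R)\in Q$, let $W(q)$ consist of $\inp$, of all $j\in\omega$ at which no infinite
$R$-descending sequence starts, and, if $R$ is well-founded, of $\out$. Put
$\ell(\hat q,s)=\|a\|+1$ for $s\in W(q)$ and $\ell(\hat q,s)=0$ otherwise. Extend $\ell$ by
Remark~\ref{rem-ext}, and let $q\in K$.

In checking L2 for $\psi_R$ we may assume that $\inp\in u$. If $u\not\subseteq W(q)$, then
$\ell(\hat q,u)=0$. If $u\subseteq W(q)$, then $\psi_R(u)\subseteq W(q)$, so
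$\ell(\hat q,\psi_R(u))\geq\|a\|+1=\ell(\hat q,u)$.

For L3, note that $\ell(\hat r,\inp)=\|b\|+1$. If $R$ is not well-founded, then
$\ell(\hat q,\out)=0$. Otherwise $a\prec b$, and $\ell(\hat q,\out)=\|a\|+1\leq\|b\|$.

{\em Claim 3.} Let $\ell$ be any level mapping of $A$, and let $m(a)$ be the least value of
$\ell(\hat q,\inp)$ over all $q\in Q$ with first component $a$. Then $a\prec b$ implies
$m(a)<m(b)$.

Choose $q=(a,b,w,R)\in K$ with $R$ well-founded. Apply L2 to $u=\{\inp\}\cup\{i:i\,R\,j\}$.
By induction along $R$, this gives $\ell(\hat q,j)\geq\ell(\hat q,\inp)$ for all $j\in\omega$.
Applying L2 to $\{\inp\}\cup\omega$ then gives $\ell(\hat q,\out)\geq\ell(\hat q,\inp)$. By L3,
every $r\in Q$ with first component $b$ satisfies
$\ell(\hat r,\inp)>\ell(\hat q,\out)\geq m(a)$. This proves the claim.

If $\prec$ is well-founded, then $f_A$ has a rank by Claim 2 and Lemma~\ref{lem-suf}.
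Conversely, let $f_A$ be weakly monotone over a model. By Lemma~\ref{lem-nec} and Claim 3,
there is a strictly increasing map from $\prec$ into its proper strata. So $\prec$ is
well-founded, and its height is at most the length of the model. \eop

\begin{prop}
\label{prop-fo}
If $\prec$ is lightface $\Sigma^1_2$, then $P$ can be taken to be a finite first-order program
with one constant and one unary function symbol. It can be computed from a $\Sigma^1_2$
definition of $\prec$.
\end{prop}

{\sl Proof.} We use the familiar description of computations by clauses. The set $K$ in
(\ref{eq-nf}) is now effectively closed, uniformly in the definition. So there is a register
machine, with $k$ registers say, that halts with the oracles $a,b,w,R$ iff
$(a,b,w,R)\notin K$. Introduce a relation $C_i\subseteq\omega^k$ for each instruction $i$.
Require that these relations contain the initial configuration, are closed under the steps of
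the machine, and contain no halting configuration.

This requirement is a universal sentence without equality over $(\omega,0,\mathrm{suc})$. For
example, an increment gives $C_i(n,\bar m)\to C_j(\mathrm{suc}(n),\bar m)$, a successful zero
test gives $C_i(0,\bar m)\to C_j(0,\bar m)$, and a negative oracle answer gives
$C_i(n,\bar m)\wedge\neg a(n)\to C_j(n,\bar m)$. The requirement can be met iff
$(a,b,w,R)\in K$. Absorbing the $C_i$ into $w$, we may therefore assume that $I$ is the set of
ground atoms of finitely many predicates, and that $K$ is defined by such a sentence.

Then $Z$ is also the set of ground atoms of finitely many predicates. There are four for each
predicate of $I$, a unary one for $\omega\subseteq U$, and three nullary ones. For each of them,
the condition in Claim 1 is a universal formula without equality whose free variables are the
arguments of $z$. The conditions for $f_A^c$ are therefore existential. Put their quantifier-free
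parts in disjunctive normal form and take one rule for each disjunct. \eop

\begin{cor}
\label{cor-omega}
There is a finite first-order program whose dual rank exists and is greater than $\Omega$.
\end{cor}

{\sl Proof.} Fix a computable $b_0\in2^\omega$ that codes no linear order. Let $a\prec b$ iff $a$
codes a well-ordering of $\omega$, and either $b$ codes a longer one or $b=b_0$. This relation is
$\Sigma^1_2$ and well-founded, and has height $\Omega+1$. \eop

\section{Upper bounds}
\label{sec-upper}

In this section, we show that Example~\ref{expl-count} and Theorem~\ref{thm-lower} are optimal.
We build a canonical model for $f$ by iterating an operator on relations. We then bound the
iteration by the height of a definable well-founded relation, a standard method in descriptive
set theory.

Let $Z$ be at most countable, $L=2^Z$ and $f:L\to L$. Consider the following rules for deriving
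pairs of elements of $L$.
\begin{itemize}
\item E1. Reflexivity, symmetry and transitivity.
\item E2. From $(x,y)$ derive $(f(x),f(y))$, and $(x\cap v,y\cap v)$ for any $v\in L$.
\item E3. From $(x,y)$ and $(x,y')$ derive $(x,y\cup y')$.
\item E4. From $(x,y_n)$, $n<\omega$, derive $(x,\bigcup_n y_n)$ and $(x,\bigcap_n y_n)$.
\end{itemize}
Every union or intersection in $L$ is that of a countable subfamily. So the relations closed
under E1--E4 are exactly the admissible equivalences preserved by $f$. For
$B\subseteq L\times L$, let
$$N(B)=\{(f(x),f(x)\cap f(y)):(x,y)\in B,\ x\subseteq y\},$$
and let $D(B)$ be the closure of $N(B)$ under E1--E4. Define
$$\theta_\alpha=D(\theta_{<\alpha}),\qquad
\theta_{<\alpha}=\bigcap_{\beta<\alpha}\theta_\beta,\qquad\theta_{<0}=L\times L.$$
Since $D$ is monotone, this sequence decreases.

\begin{lem}
\label{lem-canon}
The function $f$ has a rank iff $\theta_{<\rho}=\Delta$ for some $\rho$. Its rank is at most any
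such $\rho$.
\end{lem}

{\sl Proof.} If $f$ is weakly monotone over a model, then W1, W2 and induction show that
$\theta_\alpha$ is included in $=_\alpha$ for all $\alpha<\kappa$. Hence
$\theta_{<\kappa}=\Delta$. Conversely, let $\theta_{<\rho}=\Delta$ and take a limit ordinal
$\kappa>\rho$. By Lemma~\ref{lem-adm}, $(\theta_\alpha)_{\alpha<\kappa}$ determines a model over
which $f$ is weakly monotone. Its proper strata are below $\rho$. \eop

For the operator of a program, the infinitary rule E4 need not be nested. This is what separates
ranks from dual ranks. Let $D_0(B)$ be the closure of $N(B)$ under E1--E3, and put
$$D_1(B)=\{(y,y'):\exists x\subseteq y\cap y'\ \ \forall z\in y\cup y'\ \ 
(x,x\cup\{z\})\in D_0(B)\}.$$
By E4 and E1, $D_1(B)\subseteq D(B)$.

\begin{lem}
\label{lem-flat}
If $f=T_P$ for a program $P$ and $\theta$ is closed under E1--E4, then $D_1(\theta)=D(\theta)$.
\end{lem}

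{\sl Proof.} Write $\sim$ for $D_0(\theta)$ and $\approx$ for $D_1(\theta)$. It suffices to show
that $\approx$ is an admissible equivalence that includes $\sim$ and is preserved by $f$.

Let $x^+=\{z:x\sim x\cup\{z\}\}$, and let $J(x)$ be the interval $[x,x^+]$. Thus $y\approx y'$ iff
some $J(x)$ contains both $y$ and $y'$. Intersecting with $x'\cup\{z\}$ shows that
\begin{equation}
\label{eq-anti}
x'\subseteq x\quad\text{implies}\quad x^+\setminus x\subseteq(x')^+.
\end{equation}

Fix $y$, and let $b$ be the intersection of all $x$ with $y\in J(x)$; one such $x$ is $y$. We claim
that $J(x)\subseteq J(b)$ for each of them. Let $z\in x^+$. If $z\in b$, then $z\in b^+$. If
$z\notin x$, then $z\in b^+$ by (\ref{eq-anti}). If $z\in x\setminus b$, choose $v$ with
$y\in J(v)$ and $z\notin v$. Then $z\in y\subseteq v^+$, and (\ref{eq-anti}) applied to $v$ gives
$z\in b^+$.

So among the intervals $J(x)$ containing a given point there is a greatest one. These greatest
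intervals partition $L$, and they are the classes of $\approx$. By (\ref{eq-anti}), $y\in J(x)$
implies $y\cap v\in J(x\cap v)$ for every $v$. Hence $\approx$ is admissible.

Suppose that $y\sim y'$, and put $x=y\cap y'$. Then $x\sim y$. Intersecting with $x\cup\{z\}$ for
$z\in y$ shows that $y\in J(x)$. Likewise $y'\in J(x)$, so $y\approx y'$.

It remains to prove that $y\in J(x)$ implies $f(x)\approx f(y)$. The relation $\theta$ includes
$N(\theta)$ by E2, and hence includes $D(\theta)$ and $\approx$. Thus $x\,\theta\,y$, and so
$f(x)\sim f(x)\cap f(y)$. Let $v$ be the greatest element of the $\approx$-class of $f(x)$. Given
$z\in f(y)$, choose a rule with head $z$ whose body is true in $y$. Let $F\subseteq y$ be the finite
set of atoms occurring positively in this body. The body is also true in $x\cup F$, so
$z\in f(x\cup F)$. By E3 we have $x\sim x\cup F$, hence $f(x)\sim f(x\cup F)$ and $z\in v$.
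Therefore $f(x)\cap f(y)\subseteq f(y)\subseteq v$, and $f(y)$ lies in the class of $f(x)$. \eop

\begin{prop}
\label{prop-upper}
For every Borel function $f$ on $L$ there is a $\bS^1_2$ relation $\lhd$ on $2^\omega$ that is
well-founded iff $f$ has a rank. In that case, the rank of $f$ is at most the height of $\lhd$. If
$f=T_P$ for a program $P$, then $\lhd$ can be taken to be $\bS^1_1$.
\end{prop}

{\sl Proof.} Let $G=D_1$ if $f=T_P$, and $G=D$ otherwise. In both cases $G$ is monotone,
$G(\Delta)=\Delta$, and $G(\theta_{<\alpha})=\theta_\alpha$, using Lemma~\ref{lem-flat} in the first
case. Moreover, each member of $G(B)$ belongs to $G(B')$ for some countable $B'\subseteq B$.

The space $(L\times L)^\omega$ is homeomorphic to $2^\omega$. We treat its points as the sets of
pairs that they enumerate, and define
$$B'\lhd B\iff B\subseteq G(B')\text{ and }B\not\subseteq\Delta.$$
Note that $B'\lhd B$ implies $B'\not\subseteq\Delta$.

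We have $B\subseteq D(B')$ iff there are a sequence of pairs including $B$ and a well-founded
relation on its indices, such that each term is in $N(B')$ or follows from its predecessors by one
rule. Since $f$ is Borel, the condition on the terms is $\bS^1_1$. Well-foundedness is $\bP^1_1$, so
$\lhd$ is $\bS^1_2$ when $G=D$. Derivations by E1--E3 are finite, so membership in $D_0(B')$ is
$\bS^1_1$. This class is closed under countable intersections and projections, so $\lhd$ is $\bS^1_1$
when $G=D_1$.

The properties of $G$ give the following.
\begin{itemize}
\item[$(*)$] If $B\subseteq\theta_\alpha$ and $B\not\subseteq\Delta$, then $B'\lhd B$ for some
$B'\subseteq\theta_{<\alpha}$.
\end{itemize}
If $f$ has no rank, then by Lemma~\ref{lem-canon} there is an $\alpha$ with
$\theta_\alpha=\theta_{<\alpha}\neq\Delta$. Repeated use of $(*)$ then gives an infinite
$\lhd$-descending sequence.

Suppose that $f$ has a rank. For $B\not\subseteq\Delta$, let $o(B)$ be the least $\alpha$ with
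$B\not\subseteq\theta_\alpha$. If $B'\lhd B$, then $B\subseteq G(\theta_{<o(B')})=\theta_{o(B')}$, so
$o(B')<o(B)$. Hence $\lhd$ is well-founded. By $(*)$, for each $\alpha<o(B)$ there is some $B'\lhd B$
with $o(B')\geq\alpha$. Induction now gives $o(B)=\|B\|$. So $\theta_{<\rho}=\Delta$ for the height
$\rho$ of $\lhd$, and Lemma~\ref{lem-canon} applies. \eop

\begin{thm}
\label{thm-main}
Let $Z$ be countably infinite. For functions on $2^Z$, the ranks of each kind that exist form an
unbounded subset of the following ordinal:
\begin{itemize}
\item[(a)] $\Omega$, for the strong ranks of programs, of Borel functions, or of all functions;
\item[(b)] $\Omega$, for the ranks of programs;
\item[(c)] $\del$, for the dual ranks of programs, and for the ranks or the dual ranks of Borel
functions;
\item[(d)] $(2^{\aleph_0})^+$, for the ranks or the dual ranks of all functions.
\end{itemize}
\end{thm}

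{\sl Proof.} Example~\ref{expl-count} gives unboundedness in (a) and (b), and
Proposition~\ref{prop-strong} gives the bound in (a). The bound in (b) follows from
Proposition~\ref{prop-upper}, since every well-founded $\bS^1_1$ relation has countable height
\cite[Theorem~31.1]{Kechris}. The Borel functions include all $T_P$ and are closed under conjugation,
so (c) follows from Theorem~\ref{thm-lower} and Proposition~\ref{prop-upper}. Part (d) follows from
Theorem~\ref{thm-all} and conjugation. \eop

\begin{cor}
The dual rank of a countable program, when it exists, is less than $\omega_2$. If ZFC is consistent,
it does not decide whether these ranks have an upper bound less than $\omega_2$.
\end{cor}

{\sl Proof.} The first claim follows from $\del\leq\omega_2$. Under the continuum hypothesis there are
only $\aleph_1$ programs over a countably infinite $Z$, so there is such a bound. On the other hand, it
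is consistent relative to ZFC that Martin's axiom holds, $2^{\aleph_0}>\aleph_1$, and $\omega_1$ equals
the $\omega_1$ of the constructible universe. Martin and Solovay \cite{MS} showed that every set of
$\aleph_1$ reals is then $\bP^1_1$. In that case there are $\bP^1_1$ well-orderings of sets of reals of
every length below $\omega_2$, so $\del=\omega_2$. \eop

\begin{cor}
\label{cor-complete}
The set of finite first-order programs with a rank is $\Pi^1_1$. The set of those with a dual rank is
$\Pi^1_2$-complete.
\end{cor}

{\sl Proof.} The relations $\lhd$ defined above for $T_P$ and $T_P^c$ are lightface $\Sigma^1_1$ and
$\Sigma^1_2$, respectively, uniformly in $P$. Well-foundedness of a $\Sigma^1_k$ relation is a $\Pi^1_k$
statement, which gives both upper bounds. Given a $\Pi^1_2$ set $M\subseteq\omega$, let $a\prec_n b$ iff
$n\notin M$. This relation is well-founded iff $n\in M$, so Proposition~\ref{prop-fo} gives a many-one
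reduction. \eop

\section{Pre-fixed points}
\label{sec-pre}

In this section, pre-fixed and post-fixed points refer to the ordering $\leq$. By
\cite[Theorem~8.15]{Esik}, a result originating in \cite{ERwollic}, the post-fixed points of a weakly
monotone function over a model are closed under $\sqsubseteq$-suprema. By duality, the pre-fixed points
of a weakly monotone function over a \emph{dual} model are closed under $\sqsubseteq$-infima. A remark
after that theorem asserts, without proof, the latter property for models. It would make the pre-fixed
points a complete lattice under $\sqsubseteq$, which they need not be.

\begin{thm}
\label{thm-pre}
Let $S$ be a poset with distinct least and greatest elements. There is a weakly monotone function over a
model of length $2$ on a power set whose pre-fixed points, ordered by $\sqsubseteq$, form a poset
isomorphic to $S$.
\end{thm}

{\sl Proof.} Let $U$ be $S$ without its least element, and let $Z=U\cup\{t\}$ for a new element $t$. Put
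$x|_0=x$ if $t\in x$ and $x|_0=\emptyset$ otherwise. Put $x|_\alpha=x$ for $\alpha>0$. This is a model of
length $2$, and the only class of $=_0$ that is not a singleton is $2^U$.

For $s\in U$, let $x_s=\{t\}\cup\{r\in U:r\leq s\}$. Define $f(x)=\emptyset$ if $x$ is one of the $x_s$,
and $f(x)=U$ otherwise. All values of $f$ lie in $2^U$, so W1 and W2 hold for $\alpha=0$. They hold for
$\alpha>0$ because $f$ is constant on $2^U$.

The pre-fixed points are the sets $x_s$ and the two supersets of $U$. Of these two, $Z$ equals $x_s$ for the
greatest element $s$. Finally, $U\sqsubseteq x_s$ for all $s\in U$, and $x_r\sqsubseteq x_s$ iff
$r\leq s$. \eop

\begin{expl}
{\rm Take the same model with $U=\{a,b\}$, and let $P$ be the single rule
$a\leftarrow t\wedge\neg a\wedge\neg b$. The operator $T_P$ has its values in $2^U$ and is constant on
$2^U$, so it is weakly monotone. Both $\{t,a\}$ and $\{t,b\}$ are Herbrand models of $P$. Their
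$\sqsubseteq$-infimum is $\{t\}$, which is not.}
\end{expl}

\section{Conclusion}
\label{sec-concl}

On a power set, local complete additivity allows inverse systems far longer than complete additivity
does, and single functions can require this extra length. For countable programs, the direction of the
axioms matters as well: ranks are cofinal in $\Omega$ and dual ranks in $\del$.

These bounds concern a function together with its given lattice. They do not conflict with \cite{RW},
where $\Omega$ strata suffice for all countable programs, since both the lattice and the operator are
different there. Also, the rank measures the size of the structure needed to apply the Fixed Point
Theorem, and not the difficulty of finding a fixed point. For example, the third iterate of the function
in Theorem~\ref{thm-lower} is constant.

We have not determined the constant factor in Theorem~\ref{thm-finite}. We also leave open the
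corresponding bounds for the weaker axioms of \cite{ERfp}, for which Lemma~\ref{lem-adm} is not available.

\end{document}
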